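\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue!55!black,citecolor=blue!55!black]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\V}{\mathbf{V}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Kb}{\mathbf{K}}
\newcommand{\Rb}{\mathbf{R}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Tb}{\mathbf{T}}
\newcommand{\Nb}{\mathbf{N}}
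\newcommand{\An}{\mathit{An}}
\newcommand{\cR}{\mathcal{R}}

\tikzset{
  vtx/.style={circle,draw,inner sep=1.2pt,minimum size=5.5mm,font=\footnotesize},
  dir/.style={-{Stealth[length=2mm]},thin},
  bid/.style={{Stealth[length=2mm]}-{Stealth[length=2mm]},dashed,thin,gray}
}

\title{On the choice of the topological order in the ID algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The formula that the ID algorithm returns for a causal effect depends on a topological
order, and a poor order leaves summations in its denominators. Lodato, Hiranandani and Iyer traced
these summations to the entangled rounds of the algorithm, and gave a test of ancestry that decides
whether the rounds of one trajectory can be left unentangled. We strengthen their theorem in three
ways. First, we decide in polynomial time whether one order serves any given set of rounds, on any
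number of branches, and hence a whole query. Second, when entanglement is unavoidable, we find an
order with the fewest entangled rounds in time $n^{O(k)}$, for $n$ vertices and $k$ branches, and we
show that this exponent is optimal up to a constant factor under the Exponential Time Hypothesis.
Third, we determine exactly which denominators can be freed of their summations by any simplification
whatever. For the remaining ones we give a graphical formula for their least number in a round, and a
polynomial-time test of whether one order avoids them throughout a query.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When a treatment cannot be assigned experimentally, its effect has to be inferred from observations
and from assumptions about their causes. If these assumptions take the form of a diagram $G$, with
directed edges for direct influence and bidirected edges for hidden common causes, the problem is to
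express an interventional distribution $P(\Y\mid\hat\X)$ through the observed distribution $P$
\citep{pearl1995}. The ID algorithm of \citet{shpitser2006}, which builds on the factorisation of
\citet{tian2002}, finds such an expression whenever there is one. It has one free parameter, a
topological order of $G$. The value of the output is the same in every order, but its form is not, and
the form is what a program has to store, simplify and evaluate.

A graph with four vertices already shows the difference.
\begin{center}
\begin{tikzpicture}
\node[vtx] (h) at (0,0) {$H$};
\node[vtx] (w) at (1.9,0.9) {$W$};
\node[vtx] (z) at (1.9,-0.9) {$Z$};
\node[vtx] (y) at (3.8,0) {$Y$};
\draw[dir] (h) -- (w); \draw[dir] (w) -- (y); \draw[dir] (z) -- (y);
\draw[bid] (h) -- (z); \draw[bid] (h) -- (y);
\end{tikzpicture}
\end{center}
For the query $P(Y\mid\hat W,\hat Z)$, the orders $Z<H<W<Y$ and $H<W<Z<Y$ give, respectively,
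\begin{equation}\label{eq:intro}
  \sum_H P(H\mid Z)\,P(Y\mid H,W,Z)
  \qquad\text{and}\qquad
  \frac{\sum_H P(H)\,P(Z\mid H)\,P(Y\mid H,W,Z)}{\sum_H P(H)\,P(Z\mid H)} .
\end{equation}
\citet{lodato2026a} explained this phenomenon. They showed that the recursion of ID branches at most
once, that each branch then passes through a sequence of \emph{rounds}, and that a round creates a
ratio only if it is \emph{entangled}, which means that the order places a summed vertex too early.
Their main theorem (Theorem~3.6 there) is a test of ancestry that decides whether some order leaves
all the rounds of one branch unentangled.

That theorem stops short of an answer for a query in three respects. ID uses one order for all its
branches, and \citet{lodato2026a} point out that branches which pass the test separately may have no
good order in common. Next, when no order avoids all entanglement, the test does not single out a best
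order for the query. Finally, an entangled round need not keep its summation, as the denominator in
\eqref{eq:intro}, which equals $P(Z)$, illustrates. They leave such cases to be discovered by running
a simplifier \citep{tikka2017,lodato2026b}, whose failure does not prove that the summation is needed.

This paper addresses all three points by operations on the graph. Section~\ref{sec:rounds} recalls the
rounds. Section~\ref{sec:conflict} extends the test to arbitrary sets of rounds
(Theorem~\ref{thm:all}), computes the best order (Theorem~\ref{thm:best}) and proves a matching lower
bound on the cost of doing so (Theorem~\ref{thm:hard}). Section~\ref{sec:simp} characterises the
denominators that no simplification can free of their summations (Theorem~\ref{thm:plain}) and solves
the problem of avoiding them (Theorem~\ref{thm:irr}). The proofs are in Appendix~\ref{app:proofs}.

Several of our tools are borrowed. Building an order from a chain of ancestral sets is the
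construction of \citet{lodato2026a}. The two greedy procedures are of the kind used for AND/OR
precedence constraints \citep{mohring2004} and for scheduling from the last job backwards
\citep{lawler1973}. Optimising over initial segments goes back to \citet{held1962}, and minimising the
alternations between two types of vertices is familiar from loop fusion \citep{darte2000}. One of our
reductions resembles the one for polygraphs \citep{papadimitriou1979}.

\section{The rounds of a query}
\label{sec:rounds}

Let $G$ be an acyclic directed mixed graph on a set $\V_0$ of $n$ vertices. A \emph{model} of $G$ has
finite state spaces, one independent hidden variable for each bidirected edge, and a positive observed
distribution $P$. A \emph{term} is a conditional probability $P(V\mid C)$, and a \emph{formula} is
built from terms by products, quotients and summations. Two expressions are \emph{equal} if they agree
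in every model, for all values of their free variables.

We write $G[\Ab]$ for the subgraph induced on $\Ab$, and $\An(\Ab)$ for the set of the ancestors of
$\Ab$ in $G$, with $\Ab$ included. The set $\Ab$ is \emph{ancestral} if $\An(\Ab)=\Ab$. Its
\emph{c-components} are the connected components of the bidirected edges of $G[\Ab]$. An \emph{order}
always means a topological order of $G$, and $[v]$ denotes the ancestral set formed by $v$ and the
vertices that precede it. Given any chain of ancestral sets, some order has all of them as initial
segments: it suffices to list the successive differences, each in a topological order.

Let $Q[\Ab]$ be the distribution of $\Ab$ under an intervention on all the other vertices. We use two
facts from \citet[Lemmas~1 and~2]{tian2002}. If $\Bb\subseteq\Ab$ is ancestral in $G[\Ab]$, then
\begin{equation}\label{eq:sum}
  Q[\Bb]=\sum_{\Ab\setminus\Bb}Q[\Ab],
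\end{equation}
and in particular $Q[\Bb]=P(\Bb)$ when $\Bb$ is ancestral in $G$. Moreover, with $\Tb$ a c-component
of $\Ab$,
\begin{equation}\label{eq:tian}
  Q[\Ab]=\prod_{\Tb}Q[\Tb],\qquad
  Q[\Tb]=\prod_{v\in\Tb}\frac{Q[\Ab\cap[v]]}{Q[(\Ab\cap[v])\setminus\{v\}]} .
\end{equation}

Fix an identifiable query $P(\Y\mid\hat\X)$. We recall how ID treats it
\citep[Theorem~2.4 and Proposition~2.5]{lodato2026a}. The algorithm takes the set of the ancestors of
$\Y$ in $G[\V_0\setminus\X]$ and splits it into its c-components, which we call the \emph{branches}.
It returns the product of the $Q[\Db]$ over the branches $\Db$, summed over the vertices of the
branches that are not in $\Y$. For each branch it starts from $\Kb_0=\V_0$ and forms, for
$s=1,2,\dots$, the sets
\[
  \V_s=\text{the ancestors of $\Db$ in $G[\Kb_{s-1}]$},\qquad
  \Kb_s=\text{the c-component of $\V_s$ that contains $\Db$}.
\]
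It obtains $Q[\V_s]$ by \eqref{eq:sum}, which is its line~2, and $Q[\Kb_s]$ by \eqref{eq:tian}, which
is its line~6 or~7. By identifiability, from $\V_1$ onwards each set is strictly smaller than the
previous one until $\Db$ is reached. For $s=1$ the factors in \eqref{eq:tian} are terms, so that
ratios can arise only later.

\begin{definition}[\citealp{lodato2026a}]\label{def:round}
A \emph{round} is a step $s\ge2$ of a branch at which $\V_s\neq\Db$. A round $a$ has the sets
\[
  \V_a=\V_s,\qquad \Ub_a=\Kb_{s-1}\setminus\V_s,\qquad \Kb_a=\Kb_s,\qquad \Rb_a=\V_s\setminus\Kb_s,
\]
all of them nonempty and independent of the order. The round is \emph{entangled} in an order if some
vertex of $\Ub_a$ precedes at least two vertices of $\V_a$.
\end{definition}

This form of entanglement is the equivalent one that they derive after their Definition~3.3. Every
vertex of $\V_a$ is an ancestor of $\Db$, so the last vertex of $\V_a$ in an order is the last vertex
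of $\Db$. Let $\Db_1,\dots,\Db_k$ be the branches that have at least one round, and let $t_i$ be the
number of rounds of $\Db_i$. We number these rounds $(i,1),\dots,(i,t_i)$ \emph{from the innermost
outwards}, against the order of execution, so that
\[
  \Db_i\subset\V_{(i,1)}\subset\dots\subset\V_{(i,t_i)} .
\]

We can now state the results of \citet{lodato2026a} from which we start. A query with no entangled
round has an output without quotient. If $e$ is the largest number of entangled rounds on a branch,
the summations of the output are nested to depth at most $2+e$ (their Theorem~5.1). Finally, some
order leaves all the rounds of \emph{one} branch unentangled, with $z$ as the last vertex of that
branch, if and only if at each of these rounds no vertex of $\Ub_a\cup\{z\}$ is an ancestor of
$\V_a\setminus\{z\}$ (their Theorem~3.6).

\section{Entanglement across the branches}
\label{sec:conflict}

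\subsection{Conflicts between rounds}

Branches can be incompatible for reasons that no pair of them reveals.

\begin{example}\label{ex:three}
Take three copies of the graph of Section~\ref{sec:intro}, indexed modulo $3$, and add the edges
$H_i\to Z_{i+1}$. The query has the outcomes $Y_i$ and intervenes on all the $W_i$ and $Z_i$. The
branch $\{Y_i\}$ has one round, with $\Ub=\{H_i\}$ and $\V=\{Z_i,Y_i\}$, which is unentangled exactly
when $Z_i<H_i$. An order can meet any two of these three requirements. All three would give
\[
  Z_1<H_1<Z_2<H_2<Z_3<H_3<Z_1 ,
\]
so that one round is entangled in every order.
\end{example}

The example suggests recording which rounds force which. This can be done once the last vertex of
each branch has been chosen, and it can also be done without that choice.

\begin{definition}\label{def:conflict}
A \emph{selection} is a tuple $z=(z_1,\dots,z_k)$ with $z_i\in\Db_i$. For a round $a$ of $\Db_i$ we
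put $\V_a^-=\V_a\setminus\{z_i\}$. The \emph{conflict digraph} $\Delta_z$ has the rounds as its nodes,
and has an arc $a\to b$, possibly a loop, when $\Ub_a$ meets $\An(\V_b^-)$.

A \emph{knot} for a set $\cR$ of rounds is a nonempty set $\Nb$ of vertices, each of which either has a
parent in $\Nb$ or belongs to $\Ub_a$ for some $a\in\cR$ with $|\V_a\cap\Nb|\ge2$.
\end{definition}

In Example~\ref{ex:three} the conflict digraph is a directed triangle, and the nine vertices
$H_i,Z_i,Y_i$ form a knot. These are the only kinds of obstacle.

\begin{theorem}[Entanglement of any set of rounds]\label{thm:all}
For every set $\cR$ of rounds, the following are equivalent.
\begin{enumerate}[label=(\roman*),nosep]
  \item Some order leaves every round of $\cR$ unentangled.
  \item For some selection $z$, no directed cycle of $\Delta_z$ lies in $\cR$.
  \item There is no knot for $\cR$.
\end{enumerate}
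An order as in (i), or else a knot, can be found in time linear in the total size of $G$ and of the
sets $\Ub_a$ and $\V_a$, $a\in\cR$.
\end{theorem}

Taking for $\cR$ the set of all the rounds gives a polynomial-time test for the whole query. Although
there may be exponentially many selections, condition (iii) lets the test avoid them altogether.

The theorem also shows why a single branch is simple. If $(i,p)\to(i,q)$ is an arc with $q\le p$, then
$(i,p)$ carries a loop, because $\V^-_{(i,q)}\subseteq\V^-_{(i,p)}$. Every cycle within one branch
contains such an arc, so that (ii) reduces to the absence of loops. A loop at $a$ says that a vertex
of $\Ub_a$ is an ancestor of $\V_a^-$, which is what the test of \citet{lodato2026a} looks for. The
cycles through several branches are what that test does not see.

\subsection{The best order}

Suppose now that there is a knot. By Theorem~\ref{thm:all}, the rounds that we accept to leave
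entangled must meet every cycle of some $\Delta_z$, that is, they must form a feedback vertex set. To
find a smallest one we use the fact that the sets of each branch are nested.

\begin{definition}\label{def:schedule}
A \emph{schedule} is a list of all the rounds in which $(i,p)$ precedes $(i,p+1)$ for all $i$ and $p$.
Given a selection $z$, a round is \emph{marked} in a schedule if it has an arc of $\Delta_z$ to itself
or to an earlier round.
\end{definition}

A schedule is a monotone path in the grid $\prod_i\{0,\dots,t_i\}$, with one step for each round. The
step that arrives at $(p_1,\dots,p_k)$ in direction $i$ is marked exactly when
\begin{equation}\label{eq:step}
  \Ub_{(i,p_i)}\cap\An\Bigl(\,\bigcup\nolimits_{j:\,p_j\ge1}\V^-_{(j,p_j)}\Bigr)\neq\varnothing .
\end{equation}
This condition depends on the step alone, and not on the path that led to it. The search over orders
therefore becomes a shortest path problem.

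\begin{theorem}[The best order]\label{thm:best}
\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
  \item For every selection and schedule there is an order in which every entangled round is marked.
    For every order there are a selection and a schedule in which every marked round is entangled.
  \item The least number of entangled rounds, over all orders, equals the least size of a feedback
    vertex set of a digraph $\Delta_z$. An order attaining it can be computed in time $n^{2k+O(1)}$.
  \item An order that minimises $e$, and with it the depth bound $2+e$, can be computed in time
    $n^{3k+O(1)}$.
\end{enumerate}
\end{theorem}

Two cases are worth recording. For $k=1$ there is one schedule, and the optimum is the least number of
loops of a digraph $\Delta_z$. If each $\Db_i$ is a single vertex, there is one selection. The
algorithm of \citet{chen2008} for feedback vertex sets then finds the optimum $\tau$ in time
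$4^{\tau}\tau!\,n^{O(1)}$, however many branches there are.

\subsection{The cost of the best order}

The exponent in Theorem~\ref{thm:best} grows with the number of branches. To see that it must, we show
that the conflicts between different branches are arbitrary, apart from what the nesting imposes. The
graphs that we use are variants of graph~(a) in Example~3.5 of \citet{lodato2026a}.

\begin{lemma}[Realisation]\label{lem:real}
Let $t_1,\dots,t_k\ge1$, and let $E$ be any set of pairs $((i,p),(j,q))$ with $i\neq j$,
$1\le p\le t_i$ and $1\le q\le t_j$. One can construct, in time polynomial in $\sum_it_i$, an
identifiable query with one outcome on $1+\sum_i(2t_i+3)$ vertices, with the following properties. Its
branches with rounds are $k$ single vertices, the $i$-th having $t_i$ rounds. The arcs of its conflict
digraph are
\[
  (i,p)\to(i,q)\ \text{ for } q>p,\qquad
  (i,p)\to(j,q')\ \text{ for } ((i,p),(j,q))\in E \text{ and } q'\ge q .
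\]
\end{lemma}

In particular every digraph without loops is a conflict digraph, with one round on each branch. Note
that the digraphs of the lemma have no loops, so that each branch passes the test of
\citet{lodato2026a}. The difficulty described in the next theorem comes entirely from the interaction
between branches.

\begin{theorem}[Limits]\label{thm:hard}
The following statements hold even for queries with one outcome in which each branch, taken alone, can
be left unentangled.
\begin{enumerate}[label=(\roman*),nosep]
  \item Computing the least number of entangled rounds is NP-hard. Unless the Exponential Time
    Hypothesis fails, it cannot be done in time $f(k)\,n^{o(k)}$ for any computable function $f$.
  \item Deciding whether some order has $e\le1$ is NP-complete, even if no branch has more than two
    rounds.
  \item For every $t\ge1$ there is a query with $n=4t+7$ and $k=2$ for which $e=t$ in every order.
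\end{enumerate}
\end{theorem}

Thus $e=0$ can be decided in polynomial time, while the next value is already hard. By (iii), sharing
one order between two branches can raise $e$ from $0$ to a constant fraction of the number of
vertices.

\section{Simplifying the denominators}
\label{sec:simp}

So far we have judged a round by the position of its summed vertices. We now ask what its denominators
are equal to. Fix a round, drop its subscript, and list $\V$ in the given order. The list splits into
maximal \emph{runs} of vertices of $\Kb$ and of $\Rb$, and it ends with a run of $\Kb$. Within a run of
$\Kb$ the factors of \eqref{eq:tian} telescope, a cancellation that \citet{lodato2026a} recommend to
every implementation. What remains is
\begin{equation}\label{eq:runs}
  Q[\Kb]=\frac{\prod_{b}Q[\V\cap[b]]}{\prod_{r}Q[\V\cap[r]]},
\end{equation}
where $b$ ranges over the last vertices of the runs of $\Kb$, and $r$ over those of the runs of $\Rb$.
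We call the factors $Q[\V\cap[r]]$ the \emph{denominators} of the round. A denominator is
\emph{irreducible} if it is not equal to any formula without summation.

\subsection{Plain sets}

A summation may be removable although the round is entangled in every order.

\begin{example}\label{ex:plain}
Add to the graph of Section~\ref{sec:intro} two vertices $H'$ and $W'$, with the edges
$H'\to W'\to Z$ and $H'\leftrightarrow Y$, and keep the query. The only round has $\Ub=\{H,H'\}$,
$\V=\{Z,Y\}$ and $\Rb=\{Z\}$. It is entangled in every order, since $H'$ is an ancestor of $Z$. In the
order $H<W<H'<W'<Z<Y$ its denominator is
\[
  Q[Z]=\sum_{H,H'}P(H)\,P(H')\,P(Z\mid H,W')=P(Z\mid W').
\]
If we add the edge $H'\leftrightarrow Z$ as well, the sets of the round stay the same, but the
denominator becomes $\sum_{H'}P(H')\,P(Z\mid H',W')$. This is the denominator of the napkin formula
(see \citealp{guo2025}), and Theorem~\ref{thm:plain} will show that it is irreducible.
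\end{example}

The two graphs differ in whether $Z$ shares a bidirected edge with one of its own ancestors.

\begin{definition}\label{def:plain}
A set $\Bb$ is \emph{plain} if no c-component $\Tb$ of $\Bb$ is joined by a bidirected edge to a
vertex of $\An(\Tb)\setminus\Tb$. The empty set is plain.
\end{definition}

\begin{theorem}[Summations from the graph]\label{thm:plain}
For every set $\Bb$ of vertices, the following are equivalent.
\begin{enumerate}[label=(\roman*),nosep]
  \item $\Bb$ is plain.
  \item $Q[\Bb]$ is equal to a formula without summation.
  \item $1/Q[\Bb]$ is equal to a formula in which no denominator contains a summation.
\end{enumerate}
In that case $Q[\Bb]$ is a product of $|\Bb|$ terms.
\end{theorem}

That plain sets factorise into terms follows from \citet{tian2002}, and underlies the factorisation of
\citet{richardson2009}. The content of the theorem is the converse. It refers to no list of rewriting
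rules, and so covers every identity that holds in the models of $G$, whether or not it follows from
conditional independences. Its proof exhibits a family of models, depending on one parameter, along
which $Q[\Bb]$ has a root that no marginal of $P$ shares.

Plain sets have a closure property on which the choice of the order will rest.

\begin{lemma}\label{lem:hered}
If $\Bb$ is plain and $\Ab$ is ancestral, then $\Bb\cap\Ab$ is plain.
\end{lemma}

The next proposition compares irreducibility with entanglement.

\begin{proposition}\label{prop:compare}
If no round of a query is entangled in an order, then no denominator is irreducible in that order. If
no denominator is irreducible, then replacing each denominator by its product of terms leaves an
output with no summation in any denominator.
\end{proposition}

The converse of the first statement fails, as the first graph of Example~\ref{ex:plain} shows. It also
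fails in Example~\ref{ex:three}, where each set $\{Z_i\}$ is plain, so that every order is free of
irreducible denominators although every order has an entangled round.

\subsection{Irreducible denominators from the graph}

By Theorem~\ref{thm:plain}, the order acts on the irreducible denominators only through the sets
$\V\cap[r]$. Lemma~\ref{lem:hered} says that these sets should be made as small as possible. For one
round, this is achieved by taking ancestors of $\Rb$ and of $\Kb$ in turn:
\begin{equation}\label{eq:peel}
  \Ab_1=\An(\Rb),\qquad \Ab_j'=\An(\Kb\cap\Ab_j),\qquad \Ab_{j+1}=\An(\Rb\cap\Ab_j').
\end{equation}
These sets decrease until they are empty. For several rounds we need a counterpart of the knots.

\begin{definition}\label{def:index}
The \emph{index} $\rho$ of a round is the number of $j$ for which $\V\cap\Ab_j$ is not plain. A
\emph{barrier} for a set $\cR$ of rounds is a nonempty ancestral set $\Ab$ in which every vertex
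without a child in $\Ab$ belongs to $\Rb_a$ for some $a\in\cR$ such that $\V_a\cap\Ab$ is not plain.
\end{definition}

\begin{theorem}[Irreducible denominators from the graph]\label{thm:irr}
\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
  \item The least number of irreducible denominators of a round, over all orders, is its index $\rho$.
    In particular, some order leaves it with none if and only if $\V\cap\An(\Rb)$ is plain.
  \item For every set $\cR$ of rounds, some order leaves no round of $\cR$ with an irreducible
    denominator if and only if there is no barrier for $\cR$. Such an order, or else a barrier, can be
    found in polynomial time.
  \item Computing the least total number of irreducible denominators of a query is NP-hard, even if
    each branch has one round and that round has index $0$.
\end{enumerate}
\end{theorem}

Part (ii), applied to all the rounds, is the exact form of the test that we set out to improve. It
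decides whether ID can be run in an order for which every denominator can be freed of its summations.
By Proposition~\ref{prop:compare} and the examples, it accepts every query that can be left
unentangled, and strictly more.

\section{Conclusion}
\label{sec:concl}

The test of \citet{lodato2026a} looks for the loops of a digraph of conflicts between rounds. The
cycles of that digraph decide the question for a whole query, and the decision still takes polynomial
time (Theorem~\ref{thm:all}). When some entanglement has to remain, the best order is given by a
shortest path in a grid with one dimension for each branch, and under the Exponential Time Hypothesis
the resulting exponent cannot be improved by more than a constant factor (Theorems~\ref{thm:best}
and~\ref{thm:hard}). Whether a summation can be removed from a denominator is a property of the graph
as well (Theorem~\ref{thm:plain}), and the order can be chosen accordingly (Theorem~\ref{thm:irr}).

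These results have a definite scope. They concern ID with a single order, and the lower bounds of
Theorem~\ref{thm:hard} are a reason for an implementation to let each branch use its own. They
minimise the bound $2+e$, which may exceed the actual depth. Finally, irreducibility is a property of
a denominator taken alone. It does not exclude a cancellation against a numerator, or a formula of a
different shape for the same effect.

\appendix

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
(i)$\Rightarrow$(ii). Take an order as in (i), and let $z_i$ be the last vertex of $\Db_i$, which is
also the last vertex of $\V_a$ for every round $a$ of that branch. For $a\in\cR$, let $u_a$ be the
first vertex of $\Ub_a$. Since $a$ is unentangled, all of $\V_a^-$, and hence all of $\An(\V_a^-)$,
precedes $u_a$. If $a\to b$ is an arc with $a,b\in\cR$, some $u\in\Ub_a$ lies in $\An(\V_b^-)$, so
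that $u_a\le u<u_b$. No cycle can therefore lie in $\cR$.

(ii)$\Rightarrow$(i). List $\cR$ as $b_1,b_2,\dots$ so that every arc within $\cR$ leads to a strictly
later round. The sets $\Bb_l=\An(\V^-_{b_1}\cup\dots\cup\V^-_{b_l})$ form a chain of ancestral sets,
and we take an order that has them as initial segments. As $b_l$ has no arc to $b_1,\dots,b_l$, the
set $\Ub_{b_l}$ is disjoint from $\Bb_l$ and so follows $\V^-_{b_l}$. At most one vertex of $\V_{b_l}$
can then follow a vertex of $\Ub_{b_l}$, and $b_l$ is unentangled.

(i)$\Rightarrow$(iii). Let $\Nb$ be a knot, and let $v$ be its first vertex in some order. Then $v$
has no parent in $\Nb$, so $v\in\Ub_a$ for some $a\in\cR$ with two vertices of $\V_a$ in $\Nb$. These
differ from $v$, because $\Ub_a$ and $\V_a$ are disjoint, and therefore follow it. Hence $a$ is
entangled.

(iii)$\Rightarrow$(i). We build the order from its first vertex. Let $\Nb$ be the set of the vertices
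not yet placed. Call $v\in\Nb$ \emph{available} if it has no parent in $\Nb$, and if
$|\V_a\cap\Nb|\le1$ for every $a\in\cR$ with $v\in\Ub_a$. Place an available vertex as long as there
is one. If the procedure stops with $\Nb\neq\varnothing$, then $\Nb$ is a knot. Otherwise it produces
an order in which no vertex of any $\Ub_a$, $a\in\cR$, precedes two vertices of $\V_a$.

For the running time, keep the number $|\V_a\cap\Nb|$ for each round. For each vertex $v$, keep the
number of its parents in $\Nb$ and the number of rounds with $v\in\Ub_a$ and $|\V_a\cap\Nb|\ge2$. Each
edge, and each membership in a set $\Ub_a$ or $\V_a$, causes at most one update.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:best}]
(i) Given a selection and a schedule, every arc between unmarked rounds leads to a strictly later
round. The unmarked rounds thus contain no cycle, and Theorem~\ref{thm:all} gives an order that leaves
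them unentangled.

Conversely, given an order, let $z_i$ be the last vertex of $\Db_i$. Let $\ell(a)$ be the last vertex
of $\V_a^-$, a set that is not empty because $\Kb_a$ and $\Rb_a$ are not. Sort the rounds $(i,p)$ by
the position of $\ell(i,p)$, breaking ties by $p$ and then by $i$. This is a schedule, because the
sets of a branch increase with $p$. If $a$ is unentangled, all of $\Ub_a$ follows $\ell(a)$. If $b$
equals $a$ or is scheduled before it, all of $\An(\V_b^-)$ lies in $[\ell(b)]\subseteq[\ell(a)]$.
There is thus no arc $a\to b$, and $a$ is unmarked.

(ii) The first assertion restates the equivalence of (i) and (ii) in Theorem~\ref{thm:all}. By part
(i) above, the optimum is also the least number of marked rounds over all selections and schedules.
For a fixed selection, this is the length of a shortest monotone path across the grid, where a step
has length $1$ if it satisfies \eqref{eq:step} and $0$ otherwise. There are at most $n^k$ selections,
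and the grid has $\prod_i(t_i+1)\le n^k$ points. The order is then obtained by applying
Theorem~\ref{thm:all} to the unmarked rounds.

(iii) By part (i), the least $e$ is the least possible value of $\max_ie_i$, where $e_i$ counts the
marked rounds of $\Db_i$. For each selection and each point of the grid, we compute all the vectors
$(e_1,\dots,e_k)$ attained by paths to that point, of which there are at most $n^k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
For each $i$ take vertices $Y_i$, $H^i_p$ and $Z^i_p$, for $1\le p\le t_i+1$, with the edges
\[
  H^i_p\to Z^i_p\to Y_i,\qquad H^i_p\leftrightarrow Y_i,\qquad
  H^i_{p+1}\leftrightarrow Z^i_p\quad(p\le t_i).
\]
Add a vertex $Y$ with parents $Y_1,\dots,Y_k$, and an edge $H^i_{p+1}\to Z^j_q$ for each pair
$((i,p),(j,q))\in E$. The graph is acyclic, since its directed edges lead from the $H$'s to the $Z$'s,
from these to the $Y_i$, and from these to $Y$. The query has the outcome $Y$ and intervenes on all
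the $Z$'s. Its branches are $\{Y\}$, which has no bidirected edge and hence no round, and the sets
$\{Y_i\}$.

Put $\mathbf S^i_p=\{Y_i\}\cup\{H^i_r,Z^i_r:r\le p\}$ for $p\ge0$. No bidirected edge leaves
$\mathbf S^i_{t_i+1}$, so the first set $\Kb_1$ of the branch $\{Y_i\}$ is the c-component of $Y_i$ in
$\mathbf S^i_{t_i+1}$. For $p\ge1$, the c-component of $Y_i$ in $\mathbf S^i_p$ is
$\mathbf S^i_p\setminus\{Z^i_p\}$. In that set $H^i_p$ has no child, and the ancestors of $Y_i$ are
$\mathbf S^i_{p-1}$. The branch therefore reaches $\{Y_i\}$, and its rounds have
$\V_{(i,p)}=\mathbf S^i_p$ and $\Ub_{(i,p)}=\{H^i_{p+1}\}$, for $1\le p\le t_i$. Finally,
$\An(\V^-_{(j,q')})$ consists of $\V^-_{(j,q')}$ and of the vertices $H^i_{p+1}$ with
$((i,p),(j,q))\in E$ for some $q\le q'$. This gives the stated arcs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
All the queries below come from Lemma~\ref{lem:real}. They have one outcome, and no branch contains a
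cycle of the conflict digraph.

(i) We reduce from the problem of finding a clique of size $c$ in a graph $F$. This problem is NP-hard
\citep{karp1972}, and under the Exponential Time Hypothesis it has no algorithm running in time
$f(c)\,|F|^{o(c)}$ \citep{chen2006}. It suffices to give a polynomial reduction with $k=c+1$.

\emph{An auxiliary problem.} We are given $k$ chains of items, and an integer $w(x,y)$, written in
unary, for each ordered pair of items in different chains. We want to interleave the chains so as to
minimise
\[
  \sum_{x,y}w(x,y)\,\mathbf 1[y\text{ precedes }x].
\]
Since $\mathbf 1[y\text{ precedes }x]=1-\mathbf 1[x\text{ precedes }y]$, a negative weight can be
traded for a positive weight on the reversed pair, at the cost of a known additive constant. So assume
$w\ge0$.

Turn each chain into a branch by replacing each item $x$ with a block of consecutive rounds. The block
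begins with a round $x^0$. It then has, for each $y$, a further $w(x,y)$ rounds $a$, and for each of
these we put $(a,y^0)$ in $E$. By Lemma~\ref{lem:real}, in any schedule the rounds $x^0$ are unmarked,
and a round $a$ with $(a,y^0)\in E$ is marked exactly when $y^0$ precedes it. An interleaving of the
items gives, by keeping the blocks together, a schedule whose number of marked rounds equals the
objective. Conversely, given a schedule, order the items as their rounds $x^0$. If $y$ precedes $x$,
then $y^0$ precedes the whole block of $x$, and $w(x,y)$ rounds of that block are marked on its
account. The two minima are therefore equal, and by Theorem~\ref{thm:best}(i) they equal the least
number of entangled rounds.

\emph{Encoding a clique.} Let $F$ have the vertices $1,\dots,N-1$, and let $c\ge2$. For
$0\le u,v\le N$, put $\varphi(u,v)=-1$ if $u$ and $v$ are adjacent vertices of $F$, and
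$\varphi(u,v)=0$ otherwise. For $1\le u,v\le N$, put
\[
  \psi(u,v)=\varphi(u-1,v)-\varphi(u,v)-\varphi(u-1,v-1)+\varphi(u,v-1).
\]
Then $|\psi|\le2$. Since $\varphi(N,\cdot)=\varphi(\cdot,0)=0$, the sum of $\psi$ over a rectangle
telescopes to
\begin{equation}\label{eq:rect}
  \sum_{u>u_0}\ \sum_{v\le v_0}\psi(u,v)=\varphi(u_0,v_0)\qquad(0\le u_0,v_0\le N).
\end{equation}

Take $c$ chains, the $i$-th with the items $x^i_1,\dots,x^i_N$, and one more chain with the items
$\theta_1,\dots,\theta_{2c-1}$. The \emph{slot} of an item $x^i_u$ is the number of items $\theta_l$
that precede it. Any function $g$ of the slot of $x$ can be made part of the objective, up to a
constant, because it equals $g(0)+\sum_l(g(l)-g(l-1))\,\mathbf 1[\theta_l\text{ precedes }x]$. Let
$g_i$ be $0$ at the slots $i-1$ and $c+i-1$, and $c^2N^2+1$ at all the others. We take the objective
\[
  \Phi=\sum_{i,u}g_i(\text{slot of }x^i_u)
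  +\sum_{i<j}\ \sum_{u,v}\psi(u,v)\,\mathbf 1[x^j_v\text{ precedes }x^i_u].
\]
The second sum is at most $c^2N^2$ in absolute value, so $\Phi>0$ unless the first sum vanishes. When
it vanishes, there are numbers $v_1,\dots,v_c\in\{0,\dots,N\}$ such that the first $v_i$ items of
chain $i$ lie in slot $i-1$ and the others in slot $c+i-1$. Every such tuple occurs. For $i<j$, the
item $x^j_v$ then precedes $x^i_u$ exactly when $u>v_i$ and $v\le v_j$. By \eqref{eq:rect},
$\Phi=\sum_{i<j}\varphi(v_i,v_j)$. Hence the minimum of $\Phi$ is $-\binom c2$ if and only if $F$ has a
clique of size $c$. All the weights are polynomially bounded, as required.

(ii) The problem is in NP, an order being a certificate. We reduce from satisfiability of formulas
with three literals in each clause \citep{karp1972}. Take a branch with two rounds for each variable
$x$, and one for each occurrence $o$ of a literal. The round $(x,1)$ stands for the value true and
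$(x,2)$ for the value false. For each occurrence $o$, with variable $x$, put in $E$ the pairs
\[
  ((o,1),(x,1)),\qquad ((x,v),(o,1)),\qquad ((o,2),(o',2)),
\]
where $(x,v)$ stands for the value that makes $o$ false, and $o'$ is the occurrence that follows $o$
cyclically in its clause. By Lemma~\ref{lem:real}, each arc into a round numbered $1$ is accompanied by
an arc into the round numbered $2$ of the same branch. By Theorem~\ref{thm:all}, some order has
$e\le1$ if and only if one round can be chosen from each branch so that the chosen rounds contain no
cycle.

Given such a choice, the rounds of the variables define an assignment. In each clause some $(o,1)$ is
chosen, since the three rounds $(o,2)$ form a cycle. This round has an arc to the chosen round of its
variable. If $o$ were false there would be an arc back, so $o$ is true and the clause is satisfied.

Conversely, given a satisfying assignment, choose the corresponding rounds of the variables. Choose
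$(o,1)$ for the true occurrences and $(o,2)$ for the false ones. Among the chosen rounds, those of the
form $(o,1)$ receive no arc, and those of the variables receive arcs only from these. A cycle would
therefore consist of rounds $(o,2)$, and would be the triangle of a clause with three false literals,
which does not exist.

(iii) Take $t_1=t_2=t$, and put $((1,p),(2,1))$ and $((2,p),(1,1))$ in $E$ for all $p$. Any two rounds
of different branches then form a cycle. In every order, the unentangled rounds all lie on one branch,
and the $t$ rounds of the other are entangled.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
If $\Bb$ is plain, each of its c-components $\Tb$ is a c-component of the ancestral set $\An(\Tb)$.
Since $Q[\An(\Tb)]=P(\An(\Tb))$, equation \eqref{eq:tian} writes $Q[\Tb]$ as a product of $|\Tb|$
terms, and $Q[\Bb]$ as the product of the $Q[\Tb]$. This proves (i)$\Rightarrow$(ii) and the last
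assertion. The implication (ii)$\Rightarrow$(iii) is immediate. We now assume that $\Bb$ is not plain,
and show that (iii) fails.

\emph{A family of models.} There are a c-component $\Tb$ of $\Bb$, a vertex
$w_0\in\An(\Tb)\setminus\Tb$ and an edge $w_0\leftrightarrow v_1$ with $v_1\in\Tb$. As $\Tb$ is a
c-component of $\Bb$, we have $w_0\notin\Bb$. Choose a directed path
$w_0\to w_1\to\dots\to w_l\to v$, with $l\ge0$, whose only vertex in $\Tb$ is $v$. Choose also a
bidirected path $v_1\leftrightarrow\dots\leftrightarrow v_j=v$ in $\Tb$, with $j\ge1$.

All the variables take the values $\pm1$, and we use the same letter for a vertex and its value. The
hidden variable of the edge $w_0\leftrightarrow v_1$ is $\lambda_0$, that of
$v_i\leftrightarrow v_{i+1}$ is $\lambda_i$, and all hidden variables are uniform. Each vertex $x$ has
the conditional distribution $(1+x\,m_x)/2$ given its observed and hidden parents, where
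\[
  m_{w_0}=\lambda_0/2,\qquad m_{w_i}=w_{i-1}/2\quad(1\le i\le l),\qquad
  m_{v_i}=\xi_{i-1}\xi_i\quad(1\le i\le j),
\]
and $m_x=0$ for all the other vertices. Here $\xi_0=\alpha+2\beta\lambda_0$, $\xi_i=\lambda_i$ for
$0<i<j$, and $\xi_j=w_l$. For $|\alpha|<1/2$ and $0<\beta<1/4$, this is a model of $G$.

Put $\sigma=v_1\cdots v_j$. On expanding $\prod_i(1+v_im_{v_i})$ and averaging over
$\lambda_1,\dots,\lambda_{j-1}$, only the empty and the full product survive, which leaves
$1+\sigma w_l(\alpha+2\beta\lambda_0)$. Let $\mu$ be the law of the Markov chain $w_0,\dots,w_l$ with
uniform initial state and transition probabilities $(1+w_{i-1}w_i/2)/2$. Averaging over $\lambda_0$ as
well gives
\begin{equation}\label{eq:family}
  P(\V_0)=2^{-(n-l-1)}\,\mu(w_0,\dots,w_l)\,\bigl(1+\sigma w_l(\alpha+\beta w_0)\bigr),\qquad
  Q[\Bb]=\gamma\,(1+\sigma w_l\,\alpha),
\end{equation}
where $\gamma>0$ does not depend on $\alpha$. The second formula holds because $\Bb$ contains all the
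$v_i$ but not $w_0$, so that $\lambda_0$ occurs only in the factor of $v_1$.

\emph{The marginals.} Each marginal probability $P(\Ab)$, at any values, is a polynomial in $\alpha$.
We claim that for small $\beta>0$ none of these finitely many polynomials vanishes at $\alpha=\pm1$.
If $\Ab$ omits some $v_i$, the summation over $v_i$ removes the part of \eqref{eq:family} that
contains $\sigma$, and the marginal is a positive constant. Otherwise, with
$C=\Ab\cap\{w_0,\dots,w_l\}$, the marginal is a positive constant times
\begin{equation}\label{eq:marg}
  1+\sigma\alpha\,\mathbb E_\mu[w_l\mid C]+\sigma\beta\,\mathbb E_\mu[w_lw_0\mid C].
\end{equation}
If $w_l\notin C$, then $|\mathbb E_\mu[w_l\mid C]|<1$ because $\mu$ is positive, and \eqref{eq:marg}
is positive at $\alpha=\pm1$ for small $\beta$. If $w_l\in C$, let $i$ be the least index with
$w_i\in C$. The Markov property gives $\mathbb E_\mu[w_0\mid C]=2^{-i}w_i$. At $\alpha=\pm1$ the
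expression \eqref{eq:marg} is then $\pm2^{-i}\beta$ or $2\pm2^{-i}\beta$, which is not zero. This
proves the claim, and we fix such a $\beta$.

\emph{Conclusion.} Consider a formula in which no denominator contains a summation, and fix the values
of all its free variables and of those of $Q[\Bb]$. On writing out its summations, the formula becomes
a polynomial in marginal probabilities and their reciprocals. Along our family it is thus a rational
function of $\alpha$ with no pole at $\pm1$. By \eqref{eq:family}, $1/Q[\Bb]$ is a rational function
of $\alpha$ with a pole at $-\sigma w_l\in\{1,-1\}$. The two functions are different, so they cannot
agree on the whole interval $|\alpha|<1/2$. Hence (iii) fails.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hered}]
Let $\Tb'$ be a c-component of $\Bb\cap\Ab$, and let $\Tb$ be the c-component of $\Bb$ that contains
it. Suppose that $w\in\An(\Tb')$ is joined to $\Tb'$ by a bidirected edge. Then $w\in\An(\Tb)$, and
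$w\in\Tb$ because $\Bb$ is plain. Moreover $w\in\Ab$, because $\Ab$ is ancestral. So
$w\in\Bb\cap\Ab$, and therefore $w\in\Tb'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
Suppose that no round is entangled. Consider step $s$ of a branch, in the numbering of
Section~\ref{sec:rounds}, and let $r\in\V_s\setminus\Kb_s$. For $2\le l\le s$, both $r$ and the last
vertex of the branch belong to $\V_l$, so that no vertex of $\Kb_{l-1}\setminus\V_l$ precedes $r$.
Thus $\V_l\cap[r]=\Kb_{l-1}\cap[r]$, and no bidirected edge joins this set to the rest of
$\V_{l-1}\cap[r]$. It follows that no bidirected edge joins $\V_s\cap[r]$ to the rest of
$\V_1\cap[r]$. The latter set is ancestral, so $\V_s\cap[r]$ is plain, and the denominator at $r$ is
not irreducible.

For the second statement, we argue by induction along a branch. The expression for $Q[\Kb_1]$ is a
product of terms. At step $s$, each numerator of \eqref{eq:runs} is a sum of $Q[\Kb_{s-1}]$, by
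\eqref{eq:sum}, and each denominator is a product of terms, by Theorem~\ref{thm:plain}. No summation
enters a denominator, and the last summations and the product over the branches introduce none.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:irr}]
By Theorem~\ref{thm:plain}, the denominator $Q[\V\cap[r]]$ is irreducible exactly when $\V\cap[r]$ is
not plain.

(i) The sets \eqref{eq:peel} form a chain $\Ab_1\supseteq\Ab_1'\supseteq\Ab_2\supseteq\cdots$ of
ancestral sets. If $\Ab_j$ is not empty, it has a vertex without a child in $\Ab_j$. This vertex
belongs to $\Rb$ and not to $\Ab_j'$, so the chain ends with the empty set. By Lemma~\ref{lem:hered},
$\V\cap\Ab_j$ fails to be plain exactly for $j\le\rho$.

Take any order, and let $r_1>r_2>\cdots$ be the last vertices of the runs of $\Rb$. We show by
induction that if $\Ab_j\neq\varnothing$, then $r_j$ exists and $\Ab_j\subseteq[r_j]$. For $j=1$ this
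holds because $\Rb\subseteq[r_1]$. If $\Ab_j\subseteq[r_j]$, each vertex of $\Kb\cap\Ab_j$ precedes
the whole run that ends at $r_j$. Each vertex of $\Rb\cap\Ab_j'$ is an ancestor of such a vertex, and
so belongs to an earlier run. If there is any, then $r_{j+1}$ exists and
$\Ab_{j+1}\subseteq[r_{j+1}]$. Now, for $j\le\rho$, the set $\V\cap\Ab_j=(\V\cap[r_j])\cap\Ab_j$ is
not plain. By Lemma~\ref{lem:hered}, $\V\cap[r_j]$ is not plain either, so the order has at least
$\rho$ irreducible denominators.

For the converse, take an order that has the sets of the chain as initial segments. The sets
$\V_0\setminus\Ab_1$ and $\Ab_j'\setminus\Ab_{j+1}$ contain no vertex of $\Rb$, so each run of $\Rb$
ends in one of the intervals $\Ab_j\setminus\Ab_j'$. Such an interval contains no vertex of $\Kb$, so
at most one run ends in it. If a run ends at $r\in\Ab_j$ with $j>\rho$, then
$\V\cap[r]=(\V\cap\Ab_j)\cap[r]$ is plain by Lemma~\ref{lem:hered}. Hence at most $\rho$ denominators
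are irreducible.

(ii) The last vertex of $\Rb_a$ ends a run. By Lemma~\ref{lem:hered}, a round $a$ therefore has no
irreducible denominator if and only if $\V_a\cap[r]$ is plain for every $r\in\Rb_a$.

Let $\Ab$ be a barrier, and let $r$ be its last vertex in some order. Then $r$ has no child in $\Ab$,
so $r\in\Rb_a$ for some $a\in\cR$ such that $\V_a\cap\Ab$ is not plain. As $\Ab\subseteq[r]$,
Lemma~\ref{lem:hered} shows that $\V_a\cap[r]$ is not plain, and $a$ has an irreducible denominator.

For the converse we build the order from its last vertex. Let $\Ab$ be the set of the vertices not yet
placed, initially $\V_0$. Look for a vertex $v\in\Ab$ without a child in $\Ab$, such that
$\V_a\cap\Ab$ is plain for every $a\in\cR$ with $v\in\Rb_a$. If there is one, place it after all the
other vertices of $\Ab$, so that $[v]=\Ab$, and remove it from $\Ab$, which remains ancestral. If
there is none and $\Ab\neq\varnothing$, then $\Ab$ is a barrier. If all the vertices are placed, the
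order has the required property. There are at most $n$ steps, and each tests at most $|\cR|\le n^2$
sets for plainness, which takes polynomial time.

(iii) We reduce from the feedback vertex set problem in a digraph $F$ without loops \citep{karp1972}.
For each node $i$, take five vertices with the edges
\[
  H_i\to W_i\to L_i,\qquad Z_i\to Y_i,\qquad
  Z_i\leftrightarrow H_i\leftrightarrow L_i\leftrightarrow Y_i,
\]
and add $L_i\to Z_j$ for each arc $i\to j$ of $F$. The query has the outcomes $L_i,Y_i$ and intervenes
on all the $W_i,Z_i$. Its branches are the sets $\{L_i,Y_i\}$. Each has $\Kb_1=\{H_i,L_i,Y_i,Z_i\}$
and one round, with $\V=\{L_i,Y_i,Z_i\}$ and $\Rb=\{Z_i\}$.

The only denominator of this round is $Q[Z_i]$ if $Z_i<L_i$, and $Q[L_i,Z_i]$ otherwise. The set
$\{Z_i\}$ is plain, because $H_i$ is not an ancestor of $Z_i$, and the index of the round is $0$. The
set $\{L_i,Z_i\}$ is not plain, because its c-component $\{L_i\}$ is joined to its ancestor $H_i$. So
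the denominator is irreducible exactly when $L_i<Z_i$.

If $Z_i<L_i$ for all $i$ in a set $I$, then each arc $i\to j$ within $I$ gives $Z_i<Z_j$, and $I$
contains no cycle. Conversely, suppose that $I$ contains no cycle. List first all the $H_i$ and $W_i$,
then the $L_i$ with $i\notin I$, then the pairs $Z_i,L_i$ in a topological order of $I$, and then the
remaining vertices. This gives an order with $Z_i<L_i$ for all $i\in I$. The least number of
irreducible denominators is therefore the least size of a feedback vertex set of $F$.
\end{proof}

\end{document}
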